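\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}

\title{\bf From Local to Global Monotonicity of Operators\\ via Shortest Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Khanh, Khoa, Mart\'inez-Legaz, and Mordukhovich
proved that a set-valued operator on the real line is monotone if its graph is
path-connected and it is locally monotone around each graph point. We give a
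proof of a few lines: among the finite chains with small steps that join two
graph points, one with the fewest steps cannot change direction. A variant of
this argument shows that connectedness of the graph is enough. We also give
short proofs of the other two theorems of these authors, which concern
single-valued operators and maximal monotonicity in Hilbert spaces, and we
answer their question on single-valued operators with path-connected graphs
in the negative.\\[1ex]
{\bf Keywords}. local and global monotonicity, maximal monotonicity, connected
graphs, finite chains\\[1ex]
{\bf Mathematics Subject Classification (2020)} 47H05, 49J53, 54D05}

\section{Introduction}\label{sec:intro}

Monotonicity of an operator is a condition on all pairs of points of its graph.
In variational analysis it is often available only {\em locally}, for pairs
lying near a given graph point, and one wants to know when the local
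inequalities force the {\em global} ones. Khanh, Khoa, Mart\'inez-Legaz, and
Mordukhovich \cite{KKMM} obtained three theorems of this kind. Our main subject
is the one with the longest proof there, \cite[Theorem~4.4]{KKMM}:
\begin{quote}
{\em If $T\colon\R\tto\R$ has a path-connected graph and is locally monotone
around each point of it, then $T$ is monotone.}
\end{quote}

The obstacle is that a path in the graph may go back and forth, so the local
inequalities cannot simply be added. The proof in \cite{KKMM}, which is the only
one known to us, first makes the path injective by the topological theorem that
path-connected Hausdorff spaces are arc-connected. It then locates the
lexicographic extrema of the arc through a case analysis and a cut-point
argument \cite[Proposition~4.1]{KKMM}, and applies the outcome to the arc and to
a reflection of it.

We replace the arc by a {\em finite chain with small steps} and take a chain
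with the {\em fewest steps}. A small step up and a small step down add up to a
single small step, so such a chain never turns. This is the entire proof. It
needs neither the arc theorem nor any of the propositions of \cite{KKMM}, and
its only tool is the compactness of $[0,1]$. With a different notion of a small
step, the argument covers all {\em connected} graphs.

Let us indicate where the ingredients come from. Chains with small steps are a
classical way of handling connectedness, going back to Cantor. Choosing a
uniform radius on a compact set and minimizing over the connections between two
points is a familiar route to the Tietze--Nakajima theorem on locally convex
sets; see, e.g., \cite[Section~2]{BK}. That theorem is cited as an analogue in
\cite{KKMM}. When monotonicity is localized in the {\em domain} only, which is a
stronger requirement, local-to-global results for convex domains are well known;
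see \cite[Proposition~2.2]{LV} and \cite[Lemma~3.4]{CLMN}, where the argument is
traced to Minty \cite{Minty}. In that setting one moves along a segment, and the
obstacle above does not arise.

Section~\ref{sec:def} fixes the terminology. Section~\ref{sec:uni} contains the
new proof and its extension to connected graphs. The next two sections, which
are independent of Section~\ref{sec:uni}, treat the remaining theorems of
\cite{KKMM} by means of finite chains as well. Section~\ref{sec:single} deals
with single-valued operators and settles a question from
\cite[Section~7]{KKMM}, while Section~\ref{sec:max} derives the theorem on
maximal monotonicity without coderivatives. Section~\ref{sec:conc} concludes.

All vector spaces below are real, and neighborhoods are open. For
$T\colon X\tto X^*$ we write $\gph T:=\{(x,x^*)\mid x^*\in T(x)\}$ and
$\dom T:=\{x\mid T(x)\ne\emptyset\}$. As in \cite{KKMM}, graphs are nonempty.

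\section{Global and Local Monotonicity}\label{sec:def}

Let $X$ be a topological vector space whose dual $X^*$ carries a fixed topology.
A Hilbert space is identified with its dual and carries the norm topology. Two
points $(x,x^*)$ and $(y,y^*)$ of $X\times X^*$ are {\em monotonically related}
if $\la y^*-x^*,y-x\ra\ge0$. A subset of $X\times X^*$ is {\em monotone} if any
two of its points are so related. An operator $T\colon X\tto X^*$ is called:

{\bf(i)} {\em monotone} if $\gph T$ is a monotone set, and {\em maximal
monotone} if in addition no larger set is monotone;

{\bf(ii)} {\em locally monotone around} $a\in\gph T$ if $\gph T\cap W$ is
monotone for some neighborhood $W$ of $a$;

{\bf(iii)} {\em locally maximal monotone around} $a\in\gph T$ if
$\gph T\cap W=\gph\overline T\cap W$ for some neighborhood $W$ of $a$ and some
maximal monotone operator $\overline T$.

\medskip
These are the notions used in \cite{KKMM}, where (iii) is labeled type (B). For
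$X=\R$, two points $a,b\in\R^2$ are monotonically related exactly when
\begin{equation}\label{eq:comp}
b-a\in\R^2_+\cup(-\R^2_+),
\end{equation}
that is, when they are {\em comparable} in the componentwise order $\le$ of
$\R^2$.

\section{Monotonicity of Set-Valued Operators on the Line}\label{sec:uni}

Here is \cite[Theorem~4.4]{KKMM} with its new proof.

\begin{Theorem}\label{main}
Let $T\colon\R\tto\R$ be locally monotone around each point of its graph. If
$\gph T$ is path-connected, then $T$ is monotone.
\end{Theorem}

\begin{proof}
Fix distinct $p,q\in\gph T$, and let $K\subset\gph T$ be the image of a path
from $p$ to $q$. There is $\delta>0$ such that any $a,b\in K$ with
$\|b-a\|_\infty<\delta$ are comparable. Otherwise, by the compactness of $K$, a
sequence of incomparable pairs would converge to a single point of $K$, and $T$
would not be locally monotone around that point.

Since the path is uniformly continuous, $K$ contains a finite sequence
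$p=p_0,p_1,\ldots,p_n=q$ whose {\em steps} $v_i:=p_i-p_{i-1}$ satisfy
$\|v_i\|_\infty<\delta$. Among all such sequences in $K$, take one with the
smallest $n$. By the choice of $\delta$, each step lies in
$Q:=[0,\delta)^2$ or in $-Q$. If one of two consecutive steps $v_i,v_{i+1}$ were
in $Q$ and the other in $-Q$, we would have
\[
p_{i+1}-p_{i-1}=v_i+v_{i+1}\in Q-Q=(-\delta,\delta)^2,
\]
and deleting $p_i$ would give a shorter sequence. Hence the steps lie all in $Q$
or all in $-Q$. Their sum $q-p$ thus belongs to $\R^2_+$ or to $-\R^2_+$, and so
$p$ and $q$ are monotonically related by \eqref{eq:comp}.
\end{proof}

The path served only to provide a uniform $\delta$ and one chain from $p$ to
$q$. If the admissible size of a step is allowed to vary along the graph, paths
can be dispensed with.

\begin{Theorem}\label{thm:conn}
Let $T\colon\R\tto\R$ be locally monotone around each point of its graph. If
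$\gph T$ is connected, then $T$ is monotone.
\end{Theorem}

\begin{proof}
For $a,b\in G:=\gph T$, put
\[
G(a,b):=\big\{u\in G\;\big|\;\|u-a\|_1\le\|b-a\|_1\big\},
\]
and call $a$ and $b$ {\em linked} if both $G(a,b)$ and $G(b,a)$ are monotone.
Linked points are comparable, since $a,b\in G(a,b)$. Both sets lie within
distance $2\|b-a\|_1$ of $a$, so each $a\in G$ is linked to all $b\in G$ close
enough to it. The equivalence relation generated by linking therefore has open
classes, and by connectedness there is only one class. Given distinct
$p,q\in G$, we can thus take a shortest sequence $p=p_0,\ldots,p_n=q$ in which
consecutive terms are linked. Its terms are distinct.

Let $a,b,c$ be three consecutive terms. They belong to the larger of the nested
monotone sets $G(b,a)$ and $G(b,c)$, so one of them lies between the other two
in the order $\le$. Suppose that this one is $c$. Then
$\|a-b\|_1=\|a-c\|_1+\|c-b\|_1$, which together with the triangle inequality
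gives
\[
G(a,c)\subset G(a,b)\quad\text{and}\quad G(c,a)\subset G(b,a).
\]
Hence $a$ and $c$ are linked and $b$ can be deleted, a contradiction. By
symmetry, the middle point is not $a$ either, so it is $b$. Since this holds for
all consecutive triples and the terms are distinct, we have
$p_0\le\cdots\le p_n$ or $p_0\ge\cdots\ge p_n$. Thus $p$ and $q$ are comparable.
\end{proof}

\begin{Remark}
Both proofs rest on the description \eqref{eq:comp} of monotonicity by two
opposite convex cones. No such description exists for operators on $\R^2$, and
for them Theorem~\ref{main} is false \cite[Example~5.1]{KKMM}.
\end{Remark}

\section{Monotonicity of Single-Valued Operators}\label{sec:single}

In the other two theorems of \cite{KKMM}, the graph contains paths parametrized
by segments. No minimization is then needed, and it suffices to subdivide the
path.

\begin{Proposition}\label{prop:sub}
Let $T\colon X\tto X^*$ be locally monotone around each point of its graph, and
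let $\gamma\colon[0,1]\to\gph T$ be continuous. Then there is $n\ge1$ such that
$\gamma(\frac{i-1}{n})$ and $\gamma(\frac in)$ are monotonically related for
$i=1,\ldots,n$.
\end{Proposition}

\begin{proof}
The sets $\gamma^{-1}(W)$, where $W$ is open and $\gph T\cap W$ is monotone,
form an open cover of $[0,1]$. Take $1/n$ smaller than a Lebesgue number of this
cover.
\end{proof}

The next statement is \cite[Theorem~3.1]{KKMM}. Its proof is the standard
telescoping argument found in \cite[Lemma~3.4]{CLMN}, for which we claim no
novelty.

\begin{Theorem}\label{thm:single}
Let $X$ be a topological vector space, and let $T\colon\dom T\to X^*$ have a
convex domain and a continuous restriction to each segment in it. Then $T$ is
monotone if and only if it is locally monotone around each point of its graph.
\end{Theorem}

\begin{proof}
Only the ``if'' part needs a proof. For $x,y\in\dom T$, put $x_t:=x+t(y-x)$ and
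apply Proposition~\ref{prop:sub} to $\gamma(t):=(x_t,T(x_t))$. This gives
$\la T(x_{i/n})-T(x_{(i-1)/n}),y-x\ra\ge0$ for $i=1,\ldots,n$. Summing over $i$,
we get $\la T(y)-T(x),y-x\ra\ge0$.
\end{proof}

It is asked in \cite[Section~7]{KKMM} whether path-connectedness of the graph
can take the place of continuity in this theorem. It cannot.

\begin{Example}\label{ex}
Let $j\colon\R\to\R^2$ equal $(0,0)$ for $x\le0$, $(0,x)$ for $0\le x\le1$, and
$(x-1,1)$ for $x\ge1$. This mapping is $1$-Lipschitz for the Euclidean norm.
Define $T\colon\R^2\to\R^2$ by
\[
T(x,y):=\begin{cases}(x,y)&\text{if }y\le0,\\ (x,y)+j(x)&\text{if }y>0.\end{cases}
\]
The restrictions of $T$ to the half-planes $\{y\le0\}$, $\{y>0\}$, and
$\{x\le0\}$ are continuous. Since the third half-plane meets the other two,
$\gph T$ is path-connected.

The operator $T$ is monotone on $\{y\le0\}$, and also on $\{y>0\}$ because $j$
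is $1$-Lipschitz. For $u=(x,y)$ with $x<1$, $y>0$ and $u'=(x',y')$ with
$y'\le0$, we have
\[
\la T(u)-T(u'),u-u'\ra=\|u-u'\|^2+\max\{x,0\}\,(y-y')\ge0.
\]
Hence $T$ is monotone on $\{y\le0\}\cup\{x<1\}=\{u\mid\|T(u)-u\|<1\}$. The open
sets $\{y>0\}\times\R^2$ and $\{(u,u^*)\mid\|u^*-u\|<1\}$ therefore cover
$\gph T$ and meet it in monotone sets, so $T$ is locally monotone around each
graph point. It is not monotone, since
\[
\la T(5,1)-T(6,0),(5,1)-(6,0)\ra=\la(3,2),(-1,1)\ra=-1.
\]
\end{Example}

\section{Maximal Monotonicity in Hilbert Spaces}\label{sec:max}

Let $X$ be a Hilbert space. An operator $T\colon X\tto X$ is {\em hypomonotone}
if $T+rI$ is monotone for some $r>0$. Following Minty \cite{Minty}, we use the
linear mappings $\sigma(u,v):=u+v$ and $\tau(u,v):=u-v$ on $X\times X$. Since
$\|u+v\|^2-\|u-v\|^2=4\la u,v\ra$, two points $a,b\in X\times X$ are
monotonically related if and only if
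\begin{equation}\label{eq:minty}
\|\tau(b-a)\|\le\|\sigma(b-a)\|.
\end{equation}
The one result that we quote is Minty's classical theorem.

\begin{Lemma}[see \cite{Minty} or {\cite[Theorem~21.1]{BC}}]\label{lem:minty}
A monotone operator $S\colon X\tto X$ is maximal monotone if and only if
$\sigma(\gph S)=X$.
\end{Lemma}

The following is \cite[Theorem~6.3]{KKMM}. It is deduced there from two
coderivative criteria, one of which is \cite[Theorem~3.2]{CLMN}. The proof of
that criterion also uses Lemma~\ref{lem:minty} and the standard resolvent
estimate \eqref{eq:lip} below. We keep these two ingredients and avoid
generalized differentiation altogether.

\begin{Theorem}\label{thm:max}
A hypomonotone operator $T\colon X\tto X$ with closed graph is maximal monotone
if and only if it is locally maximal monotone around each point of its graph.
\end{Theorem}

\begin{proof}
For the ``only if'' part take $\overline T=T$. For the converse, note that
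multiplying $T$ by a positive number affects none of the properties involved, so
we may assume that $T+\frac12I$ is monotone. Let $S$ be either $T$ or a monotone
operator. Each difference $(u,v)$ of two points of $\gph S$ satisfies
$\frac12\|u\|^2\le\la u+v,u\ra$, whence
\begin{equation}\label{eq:lip}
\|u\|\le2\|u+v\|\quad\text{and}\quad\|v\|\le3\|u+v\|.
\end{equation}
Thus $\sigma$ is a bi-Lipschitz bijection of $\gph S$ onto $\sigma(\gph S)$.

In particular, $D:=\sigma(\gph T)$ is complete and hence closed. It is also
open. Indeed, given $a\in\gph T$, take $\overline T$ and $W$ from
definition~(iii). By Lemma~\ref{lem:minty}, $\sigma$ maps $\gph\overline T$
homeomorphically onto $X$, so $\sigma(\gph\overline T\cap W)\subset D$ is a
neighborhood of $\sigma(a)$ in $X$. Therefore $D=X$, and
$\sigma\colon\gph T\to X$ is a homeomorphism.

Given $p,q\in\gph T$, let $\gamma$ be the path in $\gph T$ determined by
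$\sigma(\gamma(t))=\sigma(p)+t\sigma(q-p)$. Take $n$ from
Proposition~\ref{prop:sub} and put $p_i:=\gamma(i/n)$. Then \eqref{eq:minty}
yields
\[
\|\tau(q-p)\|\le\sum_{i=1}^n\|\tau(p_i-p_{i-1})\|
\le\sum_{i=1}^n\|\sigma(p_i-p_{i-1})\|=\|\sigma(q-p)\|.
\]
Hence $T$ is monotone. Since $D=X$, it is maximal monotone by
Lemma~\ref{lem:minty}.
\end{proof}

\section{Conclusions and Future Research}\label{sec:conc}

On the real line, local monotonicity becomes global because a shortest chain in
the graph cannot turn, and this requires nothing of the graph beyond
connectedness. In the other two theorems of \cite{KKMM}, a suitable chain comes
from subdividing a segment, taken in the domain of $T$ or in the range of
$I+\lambda T$ for a small $\lambda>0$. Example~\ref{ex} shows that in the plane
a path-connected graph is insufficient, even for a single-valued operator
defined everywhere. The graph in that example is not closed, and it would be
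interesting to know what can be said when closedness is added.

\end{document}
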